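# The Memory Cost of Distributionally Robust Reinforcement Learning across Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust reinforcement learning (DRRL) requires a divergence and a radius, which are rarely known before training. The DRQ algorithm of Liang et al. (2024) learns from one trajectory with four numbers per state-action pair, but its Cressie–Read order and radius must be fixed in advance. We determine the memory needed when they are chosen afterwards.

Suppose $d\in\{1,2\}$ of these parameters are left open. Let $k_0>1$ be the smallest allowed order and $p=\max\{2,k_0/(k_0-1)\}$. Unless $\varepsilon$ is exponentially small in the horizon, recovering the robust $Q$-function to accuracy $\varepsilon$ takes

$$SA\cdot\min\{S,\ \varepsilon^{-dp/(d+p)}\}$$

bits, up to logarithms and powers of the horizon. The exponent is $2/3$ when only a $\chi^2$ radius is open. The lower bound holds for every algorithm, even with unlimited data, and at high accuracy it nearly reaches the size of the transition model. The upper bound is attained by a single-trajectory learner that uses polynomially less memory than a grid of $Q$-tables or a stored sample.

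## 1. Introduction

A policy trained in one environment is often deployed in a slightly different one. DRRL addresses this by maximizing the worst-case return over a divergence ball around the training dynamics (Iyengar, 2005). The resulting policy depends on the shape and size of the ball, and the appropriate ball may become clear only at deployment.

A model-based learner can postpone this choice, since it keeps an estimated kernel with $S^2A$ entries. A model-free learner aims to keep about $SA$ numbers. Liang et al. (2024) asked whether one model-free, single-trajectory framework could serve different divergences, and proposed DRQ for the Cressie–Read family. However, the order $k$ and the radius $\rho$ enter the updates of DRQ, so each run serves one ball.

There are two immediate remedies. One runs a copy of DRQ at every point of a fine parameter grid, and the other stores the data. Both give up much of the memory advantage. This leads to the question:

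*How much must a learner remember of its trajectory if the divergence and the radius are revealed only after training?*

### 1.1 Our Contributions

1. We prove a lower bound of about $SA\min\{S,\varepsilon^{-\kappa}\}$ bits, where $1/\kappa=1/d+1/p$. It applies even to algorithms that see the kernel exactly. Hence the convergence guarantee of DRQ cannot be extended, with comparable memory, to any interval of radii.
2. We give a single-trajectory learner with the same exponent. The two remedies above have exponents $d$ and $p$, and $\kappa$ is strictly smaller than both. The key step shows that the dual variable of the robust Bellman operator does not cost an extra dimension.
3. We extend the lower bound to policies, to KL balls and to mixtures of divergences. For KL, a grid of $Q$-tables is an optimal summary. For mixtures, the exponent in the lower bound tends to $2$.

### 1.2 Related Work

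**Distributionally Robust RL:** Model-based methods are analyzed by Yang et al. (2022) and Shi et al. (2023). Model-free methods are given by Liu et al. (2022) and Wang et al. (2024) with a simulator. Yang et al. (2023), Liang et al. (2024) and Jiao & Li (2026) work along a trajectory, and the last obtain $O(SA)$ space and the rate $n^{-1/2}$ for total variation. These model-free guarantees concern one prescribed ambiguity set or penalty. For a ball chosen afterwards, we know of no earlier lower bound beyond the size of one $Q$-table, and no upper bound below the grid, the sample and the model.

**Serving Many Objectives:** Engelen et al. (2026) study small portfolios of policies for an uncertain MDP. Richens et al. (2025) recover a transition model from an agent that can pursue a rich class of goals. In our problem the reward is fixed, and a single real parameter already forces nearly model-sized memory.

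**Sketching and Parametric Integration:** The closest space bounds concern sketches of a convex loss for later queries (Andoni et al., 2020; Li et al., 2020). From that literature we take the encoding of bits along orthogonal sign vectors. Combining accurate estimates on a coarse grid with sampled corrections comes from multilevel parametric integration (Heinrich & Sindambiwe, 1999). The exponent $2d/(d+2)$ is familiar from the entropy of convex hulls (Ball & Pajor, 1990). Our split into near and far terms follows Greengard & Rokhlin (1987). These tools concern linear functionals of the data. What is new here is the MDP construction and the control of the inner optimization in the robust operator.

## 2. Preliminary

### 2.1 Discounted MDPs

An MDP has $S$ states, $A\ge2$ actions, a kernel $P_{s,a}$, deterministic rewards $r(s,a)\in[0,1]$ and a discount factor $\gamma\in[1/2,1)$. Write $H=1/(1-\gamma)$. The MDP is *communicating* if every state can be reached from every other. A *sweep* is a stretch of a trajectory that visits every state-action pair.

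### 2.2 Distributionally Robust MDPs

A parameter $\theta$ specifies a convex generator $f_\theta$ and a radius $\rho_\theta$. Define

$$\sigma_\theta(P,X)=\inf\{\mathbb E_{P'}X:\ P'\ll P,\ \mathbb E_Pf_\theta(dP'/dP)\le\rho_\theta\}.$$

This functional is monotone and positively homogeneous in $X$, and commutes with adding constants. The optimal robust $Q$-function is the unique solution of

$$Q^\star_\theta(s,a)=r(s,a)+\gamma\,\sigma_\theta(P_{s,a},V_\theta^\star),\qquad V^\star_\theta(s)=\max_aQ^\star_\theta(s,a)\tag{1}$$

(Iyengar, 2005).

### 2.3 Summaries

An *$\varepsilon$-summary scheme* for a family $\Theta$ consists of an encoder and a decoder, which may share randomness. The encoder maps an MDP to $M$ bits. The decoder maps these bits and a query $\theta\in\Theta$ to a table $\widehat Q$. For every MDP and every $\theta$, we require $\|\widehat Q-Q^\star_\theta\|_\infty\le\varepsilon$ with probability at least $2/3$.

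A *policy scheme* instead returns a stationary policy whose robust value is within $\varepsilon$ of $V^\star_\theta$ at every state.

The final memory of a learner is an encoding of the MDP. A lower bound on $M$ therefore holds for any trajectory length, exploration rule and running time.

## 3. Distributionally Robust Learning across Divergences

This section introduces the families, states the lower bound, and describes a learner that matches it.

### 3.1 Divergence Families

Let $f_k(t)=(t^k-kt+k-1)/(k(k-1))$. We consider three families, with fixed $0<\rho_0<\rho_1$.

- **Cressie–Read.** Here $\theta=(k,\rho)\in[k_0,k_1]\times[\rho_0,\rho_1]$, where $1<k_0\le k_1<\infty$. Put $d=1$ if $k_0=k_1$ and $d=2$ otherwise. Put $p=\max\{2,k_0/(k_0-1)\}$.
- **KL.** The generator is $t\log t$ and $\theta=\rho\in[\rho_0,\rho_1]$. Put $d=1$ and $p=\infty$.
- **Mixtures.** For any $d\ge1$, the generator is $\sum_{j=2}^{d+1}\theta_jf_j$ with $\theta\in[1,2]^d$, and the radius is $1$. Put $p=2$.

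In each case define

$$\kappa=(1/d+1/p)^{-1}<2.$$

Throughout, $C$ denotes a large constant that depends only on the family and may change between occurrences.

For the Cressie–Read family, write $q=k/(k-1)$ and $c=(1+k(k-1)\rho)^{1/k}$. The ball is $\{P':\|dP'/dP\|_{L^k(P)}\le c\}$.

**Lemma 3.1** (Duchi & Namkoong, 2021). *For $k>1$ and bounded $X$,*

$$\sigma_\theta(P,X)=\sup_{\eta\in\mathbb R}\big\{\eta-c\,\|(\eta-X)_+\|_{L^q(P)}\big\}.$$

### 3.2 Limits of Model-Free Learning

For one ball, a transition row matters only through one number. Across a family it can reveal many numbers, because the values of its successors change with $\theta$.

**Theorem 3.2.** *Fix one of the three families. Suppose $S\ge C$ and $A^{-H}\le\varepsilon\le1/C$. Every $\varepsilon$-summary scheme for communicating MDPs satisfies*

$$M\ \ge\ \frac{SA}{C}\,\min\Big\{\frac{S}{\log S},\ \frac{\varepsilon^{-\kappa}}{\log^2(1/\varepsilon)}\Big\}.$$

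*Policy schemes satisfy the same bound with the leading factor $SA$ replaced by $S$.*

The proof, in Appendix A, builds a small sub-MDP that detects which of $m$ parameters has been queried. Its states respond with value changes of order $m^{-1/d}$. Each data-carrying transition row then hides $m$ bits in its distribution over these states.

A Walsh code exposes each bit with relative strength $m^{-1/2}$. For $k<2$, rare transitions do better, because the adversary raises a probability $1/m$ to order $m^{-1/q}$. Every bit is therefore visible at accuracy about $m^{-1/d-1/p}$.

### 3.3 Two-Resolution Framework

Divide the parameter set into cells of width about $\delta$, each with one *anchor*. Within a cell, value functions differ by about $\delta$. Given accurate moments at the anchor, a buffer of $n$ successors estimates the remaining difference with error $\delta n^{-1/p}$. One buffer serves all cells. This suggests a cost of $\delta^{-d}+(\delta/\varepsilon)^p$ per pair, whose minimum has order $\varepsilon^{-\kappa}$.

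The obstacle is the dual variable $\eta$. The moments depend on it, and its optimal value can jump when the dual objective is flat. Treating it as another parameter would worsen the exponent.

We show that it moves far only across ranges containing little probability mass, and that such moves are rare on average over the cells. The analysis uses the ratio

$$w_q(Y)=\frac{\mathbb EY^{q-1}}{(\mathbb EY^q)^{1-1/q}},$$

which DRQ tracks through its tables $Z_1$ and $Z_2$.

### 3.4 Algorithmic Design

> **Algorithm 1: Anchored Robust Value Iteration**
>
> **Input:** a Cressie–Read family, an accuracy $\varepsilon$ and a failure probability $\beta$.
>
> **Init:** form a parameter grid of spacing $\alpha=\varepsilon/(CH^2)$ and group it into cells.
>
> **For** each of $\lceil H\log(1/\alpha)\rceil$ stages, do the following at all pairs $(s,a)$ in parallel, as their successors arrive.
>
> 1. Store a buffer of about $\alpha^{-\kappa}$ successors.
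> 2. Process the cells in turn. In each, estimate the robust backup at every grid point by running means.
> 3. Greedily choose intervals of $\eta$ and store anchor moments for them, until the moments and the buffer reproduce these estimates. Then discard the estimates and move to the next cell.
>
> **Query:** round $\theta$ to the grid and run value iteration using the stored buffers and moments.

**Theorem 3.3.** *Fix a Cressie–Read family and $\varepsilon,\beta\in(0,1)$. Suppose the trajectory visits every pair infinitely often. Algorithm 1 reads it once, stops within $\mathrm{poly}(H/\varepsilon,\log(SA/\beta))$ sweeps, and never uses more than*

$$SA\,\varepsilon^{-\kappa}\cdot\mathrm{poly}\big(H,\log(SA/(\varepsilon\beta))\big)$$

*bits. With probability at least $1-\beta$, its answers are $\varepsilon$-accurate for all $\theta\in\Theta$ simultaneously.*

The precise subroutines and the proof are in Appendices B and C.

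## 4. Consequences

**Optimal exponents.** By Lemma 3.1, changing $P$ to $P'$ changes the robust value of a $[0,1]$-valued variable by at most $C\|P-P'\|_1^{1/q}$. Transition counts therefore give a summary with $S^2A$ bits, up to logarithms.

Together with the two theorems, this shows that for Cressie–Read families and $\varepsilon\ge A^{-H}$, the optimal memory is $SA\min\{S,\varepsilon^{-\kappa}\}$ up to logarithms and powers of $H$. The gap is polylogarithmic if $\gamma$ is fixed and $A\ge\varepsilon^{-(1-\gamma)}$, or if $A=2$ and $H=\log_2(1/\varepsilon)$.

The table compares exponents of $1/\varepsilon$ in the memory per pair. The sample column uses the estimation rate $n^{-1/p}$ of Duchi & Namkoong (2021).

| Chosen after training | Grid of $Q$-tables | Stored sample | Optimal |
|---|---|---|---|
| Radius, fixed $k\ge2$ | $1$ | $2$ | $2/3$ |
| Radius, fixed $k<2$ | $1$ | $k/(k-1)$ | $k/(2k-1)$ |
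| Order and radius, $k_0\ge2$ | $2$ | $2$ | $1$ |
| Order and radius, $k_0<2$ | $2$ | $k_0/(k_0-1)$ | $2k_0/(3k_0-2)$ |

**Other divergences.** The KL robust value of a $[0,1]$-valued variable is convex and nonincreasing in $\rho$, hence $1/\rho_0$-Lipschitz on $[\rho_0,\rho_1]$. Thus $O(H^2/\varepsilon)$ tables form a summary, matching $\kappa=1$. For mixtures, $\kappa=2d/(d+2)$, so no exponent below $2$ can serve all of these families.

**Arbitrary discount factors and action counts.** Proposition A.4 does not need $\varepsilon\ge A^{-H}$. For fixed $\gamma$ and $A$, it gives a lower bound with exponent

$$\Big(\frac1\kappa+\frac{\log_2(1/\gamma)}{\lfloor\log_2A\rfloor}\Big)^{-1}.$$

With $\gamma=0.9$ and $A=4$, this exceeds $0.63$ in the first row of the table and $0.92$ in the third. For every $\gamma$ and $A$, an accuracy polynomially small in $S$ forces $\Omega(S^2A/\log S)$ bits.

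## 5. Conclusion

The memory advantage of model-free DRRL depends on committing to an ambiguity set. Postponing that commitment has a polynomial cost, whose exponent is set by the number of open parameters and the tail behavior of the divergence.

Three questions remain open. We have not optimized the powers of $H$. Our learner uses polynomially many sweeps, and we do not claim that it is sample-optimal. Finally, the lower bound for policies is smaller by a factor $A$ than the one for $Q$-functions.

# Appendix

Appendix A proves the lower bound. Appendix B shows that few intervals suffice to locate all optimal dual variables. Appendix C uses this to construct and analyze the learner. Distances between parameters are measured in the maximum norm.

## A. Proof of the Lower Bound

### A.1 Two-Point Distributions

Let $\varphi_\theta(u)$ be the largest probability that a member of the ball gives to an event of nominal probability $u$. By Jensen's inequality, the likelihood ratio can be taken constant on the event and on its complement. So for $0<u<1$, $\varphi_\theta(u)$ is the largest $x\le1$ with

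$$\Phi(\theta,x,u):=uf_\theta\Big(\frac xu\Big)+(1-u)f_\theta\Big(\frac{1-x}{1-u}\Big)-\rho_\theta\le0.$$

We have $\varphi_\theta(0)=0$, $\varphi_\theta(1)=1$ and $\varphi_\theta(u)\ge u$. Joint convexity of $f$-divergences makes $\varphi_\theta$ concave. For constants $g\in\mathbb R$ and $\Delta\ge0$,

$$\sigma_\theta(P,\ g-\Delta\mathbf 1_E)=g-\Delta\,\varphi_\theta(P(E)).\tag{2}$$

View $\Theta$ as a $d$-dimensional box, and let $\theta^\circ$ be its corner with the smallest coordinates.

**Lemma A.1.** *Each of the three families has the following properties.*

*(a) Each $\varphi_\theta$ is continuous. There are $a_0,u_0>0$ such that $\varphi_\theta(1/2)\ge1/2+a_0$ and $\varphi_\theta(u_0)\le1/2$ for all $\theta\in\Theta$.*

*(b) There are $u_1,\dots,u_d$ such that $x(\theta)=(\varphi_\theta(u_i))_{i\le d}$ is a $C^1$ diffeomorphism near $\theta^\circ$.*

*(c) For Cressie–Read balls, $\varphi_\theta(u)\ge\min\{1,c-1\}u^{1/q}$. For KL balls, $\varphi_\theta(u)\ge\min\{1,\rho/\log(1/u)\}$.*

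*Proof.* (a) Uniformly over $\Theta$, the divergence at $(x,1/2)$ tends to zero as $x\to1/2$. For fixed $x>0$, the divergence at $(x,u)$ tends uniformly to infinity as $u\to0$. These facts give $a_0$, $u_0$ and continuity at zero. Continuity elsewhere follows from concavity and $\varphi_\theta(u)\ge u$.

(b) For $u<u_0$, the point $x=\varphi_{\theta^\circ}(u)$ lies in $(u,1)$ and satisfies $\Phi=0$ and $\partial_x\Phi>0$. The implicit function theorem gives $\nabla_\theta\varphi=-\nabla_\theta\Phi/\partial_x\Phi$. It therefore suffices to show that the $d$ components of $\nabla_\theta\Phi(\theta^\circ,\varphi_{\theta^\circ}(u),u)$ are linearly independent functions of $u$. Note that $x\to0$ as $u\to0$.

The derivative in the radius is $-1$, which settles the families with only the radius open. When $k$ also varies, the constraint reads

$$x^ku^{1-k}+(1-x)^k(1-u)^{1-k}=1+k(k-1)\rho.$$

As $u\to0$, the first term tends to $k(k-1)\rho>0$, so $x/u\to\infty$. Its derivative in $k$ is $x^ku^{1-k}\log(x/u)$, which diverges. All other contributions to $\partial_k\Phi$ are bounded. Hence $\partial_k\Phi$ is not constant.

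For mixtures, again $x/u\to\infty$, since otherwise the divergence would tend to zero along a subsequence. Therefore $\partial_{\theta_j}\Phi\sim x(x/u)^{j-1}/(j(j-1))$. These functions have distinct orders of growth, so they are independent.

(c) Put $a=\min\{1,c-1\}u^{1/q}$. The likelihood ratio $1-a+(a/u)\mathbf 1_E$ has $L^k$ norm at most $1+au^{-1/q}\le c$, and gives $E$ probability at least $a$. For KL, the divergence at $(x,u)$ is at most $x\log(1/u)$ when $x\ge u$. ∎

### A.2 Robust Circuits

A *circuit* has nodes in layers $0,\dots,T$. A node in layer $0$ has a constant value $b\in[-1,1]$. A node in layer $i\ge1$ has between $1$ and $A$ *options* $(b,P)$, where $b\in[-1,1]$ is a bias and $P$ is a distribution on layer $i-1$. An option has value $b+\sigma_\theta(P,v_\theta)$. The value $v_\theta$ of a node is the largest value of its options.

Deterministic options implement maxima of up to $A$ nodes. They also relay values between layers, which we do without comment.

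**Lemma A.2.** *Suppose every node is reachable from layer $T$. There is a communicating MDP on the nodes in which, for each $\theta$, differences between $Q^\star_\theta$-values in layer $T$ equal $\gamma^T/2$ times the differences between the corresponding option values.*

*Proof.* Make each option an action, repeating options to obtain $A$ actions. In layer $i$, use the reward $(1+\gamma^ib)/2$. From layer $0$, move uniformly to layer $T$. This MDP is communicating.

By (1), $Q^\star_\theta$ in layer $0$ equals $b/2$ plus an offset common to the layer. Homogeneity and translation equivariance of $\sigma_\theta$ now show inductively that $Q^\star_\theta$ in layer $i$ equals $\gamma^i/2$ times the option value, plus a common offset. ∎

### A.3 Detecting the Query

Let $m\ge C$ be a power of $2^d$. Put $\mathcal Z=\{0,1\}^{\log_2m}$ and $J=\log_2m/\lfloor\log_2A\rfloor$. For $j,z\in\mathcal Z$, write $\chi_j(z)=(-1)^{\langle j,z\rangle}$. Consider the sets

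$$\mathcal Z,\qquad \mathcal Z\setminus\{z\}\quad(z\in\mathcal Z),\qquad E_{j,\tau}=\{z:\chi_j(z)=-\tau\}\quad(j\in\mathcal Z,\ \tau=\pm1).\tag{3}$$

**Lemma A.3.** *There are parameters $\theta_z\in\Theta$ within $1/\log m$ of $\theta^\circ$, numbers $g_z$, a gap $\Delta\ge m^{-1/d}/(C\log m)$, and a circuit with the following properties. It has at most $J+C$ layers and at most $Cm$ nodes per layer. For each set $E$ in (3), its last layer has a node $U_E$ with*

$$v_{\theta_z}(U_E)=g_z-\Delta\,\mathbf 1\{z\notin E\}\qquad\text{for all }z\in\mathcal Z.\tag{4}$$

*Proof.* **Queries.** By Lemma A.1(b), the image under $x$ of $\{\theta\in\Theta:|\theta-\theta^\circ|\le1/\log m\}$ contains a cube of side $1/(C\log m)$. Place in it a product grid of $m$ points $y^z\in[0,1]^d$ with spacing $\zeta\ge m^{-1/d}/(C\log m)$. Choose $\theta_z$ in that set with $x(\theta_z)=y^z$.

**Peaks.** Start with nodes of values $0$ and $-1$. An option with bias $y_i^z$ and probability $u_i$ on the second node has value $y_i^z-x_i(\theta)$. Mix the resulting node equally with a zero node, using bias $-y_i^z/2$. By (2), the new value is

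$$-\tfrac12x_i(\theta)-\big(\varphi_\theta(\tfrac12)-\tfrac12\big)\,|x_i(\theta)-y_i^z|\ \in[-1,0].$$

We next combine the $d$ coordinates. Given values $v\le0$ and $v'\in[-1,0]$, put probability $u_0$ on $v-1$ and the rest on $v'$. Since $v-1\le v'$, the robust value is

$$\omega(v-1)+(1-\omega)v'\le0,\qquad\omega=\varphi_\theta(u_0)\in[u_0,1/2].$$

Applying this $d-1$ times gives nodes $K_z$ with

$$v_\theta(K_z)=g(\theta)-\sum_{i=1}^da_i(\theta)\,|x_i(\theta)-y_i^z|.$$

Here $g$ and the $a_i$ do not depend on $z$, and $a_i\ge a_0u_0^{d-1}$. Put $g_z=g(\theta_z)$ and $\Delta=a_0u_0^{d-1}\zeta\le1$. At $\theta_z$, the node $K_z$ has value $g_z$, and every other peak has value at most $g_z-\Delta$.

**Unions.** The value

$$\max\Big\{\max_{z\in E}v_\theta(K_z),\ \max_{z\in\mathcal Z}v_\theta(K_z)-\Delta\Big\}$$

satisfies (4), where an empty maximum is omitted. It remains to compute the inner maxima in $\lceil J\rceil$ layers of width $O(m)$.

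For the sets $E_{j,\tau}$, which include $\mathcal Z$, we use the fast Walsh transform recursion. Split the bits into $\lceil J\rceil$ blocks of at most $\lfloor\log_2A\rfloor$ bits. At level $i$, take the $2m$ sets obtained by prescribing all blocks of $z$ after the $i$th, together with the value of one parity of the first $i$ blocks. At level $0$ these are singletons or empty. Splitting according to block $i$ writes each set as a union of at most $A$ sets of the previous level. The last level consists of the sets $E_{j,\tau}$.

For the sets $\mathcal Z\setminus\{z\}$, order $\mathcal Z$ cyclically. At level $i$, take all cyclic intervals of length $\min\{A^i,m-1\}$. Each is a union of at most $A$ intervals of the previous level. ∎

### A.4 Encoding the Bits

**Proposition A.4.** *Let $m\ge C$ be a power of $2^d$. Suppose*

$$S\ge Cm\log m\qquad\text{and}\qquad\varepsilon\le\gamma^J(m\log^2m)^{-1/\kappa}/C.$$

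*Then summary schemes need $SAm/C$ bits, and policy schemes need $Sm/C$ bits.*

*Proof.* We first construct a reference distribution $P^0$ on the nodes $U_E$, and a distribution $P^\xi$ for each $\xi\in\{\pm1\}^{\mathcal Z}$, such that

$$\xi_z\big[\sigma_{\theta_z}(P^0,v_{\theta_z})-\sigma_{\theta_z}(P^\xi,v_{\theta_z})\big]\ \ge\ (m\log^2m)^{-1/\kappa}/C\qquad\text{for all }z.\tag{5}$$

*Case $p=2$.* Put $\lambda_j=m^{-3/2}\sum_z\chi_j(z)\xi_z$. Orthogonality gives

$$\|\lambda\|_1\le\sqrt m\,\|\lambda\|_2=1,\qquad\sum_j\chi_j(z)\lambda_j=\xi_z/\sqrt m.$$

Let $P^\xi$ put mass $1-u_0$ on $U_{\mathcal Z}$, and mass

$$u_0\Big[(\tau\lambda_j)_++\frac{1-\|\lambda\|_1}{2m}\Big]$$

on $U_{E_{j,\tau}}$. Define $P^0$ by the same formula with $\lambda=0$.

At $\theta_z$, the node $U_{E_{j,\tau}}$ takes the lower value in (4) exactly when $\tau=\chi_j(z)$. The lower value therefore has probability $\frac{u_0}2(1+\xi_z/\sqrt m)$ under $P^\xi$, and $u_0/2$ under $P^0$. By concavity, every slope of $\varphi_\theta$ on $[0,u_0]$ is at least $(1-\varphi_\theta(u_0))/(1-u_0)\ge1/2$. By (2), the left side of (5) is at least $\Delta u_0/(4\sqrt m)$.

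*Case $p>2$.* Let $P^\xi$ put mass $(1+\xi_z)/(2m)$ on $U_{\mathcal Z\setminus\{z\}}$. Let $P^0$ put mass $u'_z\in(0,1/m)$ there, where $\varphi_{\theta_z}(u'_z)=\varphi_{\theta_z}(1/m)/2$. Both put their remaining mass on $U_{\mathcal Z}$.

The left side of (5) equals $\Delta\varphi_{\theta_z}(1/m)/2$. For Cressie–Read balls, $|1/q-1/p|\le1/\log m$ at $\theta_z$, so Lemma A.1(c) bounds this below by $\Delta m^{-1/p}/C$. For KL balls, it gives $\Delta/(C\log m)$.

In all cases (5) follows, because $\kappa\le2$, and $\kappa=1$ for KL.

*The MDP.* Add a top layer in which each node has the option $(0,P^0)$ and $A-1$ options $(0,P^\xi)$. Draw all these sign vectors independently and uniformly. Delete the nodes that are unreachable from the top layer. They do not depend on the signs, since $P^\xi\ll P^0$. Choose the size $S'\ge S/2$ of the top layer so that there are exactly $S$ nodes, and apply Lemma A.2.

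The depth is at most $J+C$. By (5) and the bound on $\varepsilon$, at the query $\theta_z$ each encoded action differs in $Q^\star$-value from its reference action by more than $2\varepsilon$. The sign of this difference determines $\xi_z$.

*The information bound.* The decoder thus recovers each of the $N=S'(A-1)m$ independent signs with probability at least $2/3$. Let $W$ be the summary and $\mathsf r$ the shared randomness. Independence and Fano's inequality give

$$M\ge I(\text{all signs};W\mid\mathsf r)\ge\sum_{i=1}^NI(\text{sign }i;W\mid\mathsf r)\ge(1-h_2(1/3))N,$$

where $h_2$ is the binary entropy.

For policies, use one sign vector for all $A-1$ encoded actions of a node. An $\varepsilon$-optimal policy $\pi$ satisfies $\sum_a\pi(a|s)Q^\star_\theta(s,a)\ge V^\star_\theta(s)-\varepsilon$. It therefore puts probability less than $1/2$ on the worse kind of action, which again reveals $\xi_z$. The same argument applies with $N=S'm$. ∎

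*Proof of Theorem 3.2.* Let $m$ be the largest power of $2^d$ below

$$\frac1{C'}\min\Big\{\frac S{\log S},\ \frac{\varepsilon^{-\kappa}}{\log^2(1/\varepsilon)}\Big\}.$$

Then $\log m\le2\log(1/\varepsilon)\le2H\log A$. Hence $J\le4H$ and $\gamma^J\ge4^{-4}$. Also $m\log^2m\le4\varepsilon^{-\kappa}/C'$ and $m\log m\le S/C'$. For large $C'$, Proposition A.4 applies. ∎

## B. Stability of the Dual Variable

From now on we consider a Cressie–Read family and use the coordinates $\theta=(q,b)$, where $b=\log c$. Enlarge the family to a rectangle $\mathcal R=[q_0,q_1]\times[b_0,b_1]$ with the same range of $q$ and with $0<b_0<b_1$. Thus $1<q_0\le q_1\le p$. Put $c_1=e^{b_1}$ and $B=e^{b_0}/(e^{b_0}-1)$.

Expectations and $L^q$ norms refer to a fixed distribution $P$ on the finite state space.

### B.1 The First-Order Condition

**Lemma B.1.** *Let $X$ take values in $[0,1]$. Write $Y=(\eta-X)_+$ and $F(\eta)=\eta-c\|Y\|_q$.*

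*(a) $F$ is concave and $c_1$-Lipschitz, and has a maximizer in $[0,B]$. Wherever $\|Y\|_q>0$, it is differentiable with $F'(\eta)=1-c\,w_q(Y)$.*

*(b) $\sigma_\theta(P,X)$ is $1$-Lipschitz in $X$ in the maximum norm, and $C$-Lipschitz in $\theta$.*

*(c) There is a constant $C_0\ge1$ such that the following holds for $\delta\in(0,1)$ and $\Lambda=C_0\log(4/\delta)$. If $0\le Y\le B$ and $\|Y\|_q\ge\delta/c_1$, then $|\log w_q(Y)-\log w_{q'}(Y)|\le\Lambda|q-q'|$ for all $q'\in[q_0,q_1]$.*

*Proof.* (a) The map $\eta\mapsto\|Y\|_q$ is convex, nondecreasing and $1$-Lipschitz. We have $F(\eta)=\eta$ for $\eta\le0$, and $F(\eta)\le\eta-c(\eta-1)<0$ for $\eta>B$. The derivative follows from the chain rule, as $q>1$.

(b) Lipschitz continuity in $X$ follows from the definition. For $\eta\le B$ and $t=\|Y\|_q>0$,

$$0\le\partial_q\|Y\|_q=\frac tq\,\mathbb E\big[(Y/t)^q\log(Y/t)\big]\le\frac tq\log\frac Bt\le B.$$

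Hence $F$ is $C$-Lipschitz in $(q,b)$, uniformly over $\eta\in[0,B]$.

(c) The ratio is scale invariant, so rescale to $\|Y\|_q=1$ and $Y\le Bc_1/\delta$. The function $\psi(s)=\log\mathbb EY^s$ is convex and vanishes at $q$. On $[(q_0-1)/2,q_1+1]$ it is at most $C\log(4/\delta)$. Convexity then bounds both $|\psi|$ and $|\psi'|$ by $C\log(4/\delta)$ on $[q_0-1,q_1]$. Finally, $\log w_s(Y)=\psi(s-1)-(1-1/s)\psi(s)$. ∎

The next lemma is the main estimate. When the threshold rises, a perturbation of the values can lower $w_q$ only at second order, while mass near the threshold raises it.

**Lemma B.2.** *Let $D\ge2\delta>0$, and suppose $|U'-U-D|\le\delta$ pointwise. Put $Y=U_+$ and $Y'=U'_+$, and suppose $t=\|Y\|_q>0$. Then*

$$\log w_q(Y')-\log w_q(Y)\ge-\frac{(q-1)\delta^2}{tD}.\tag{6}$$

*If also $D\le t/8$, then*

$$\log w_q(Y')-\log w_q(Y)\ge\frac{\mathbb E[(Y')^{q-1};\,Y'\le4D]}{Ct^{q-1}}-\frac{(q-1)\delta^2}{tD}.\tag{7}$$

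*Proof.* Let $V=U'-U\in[D/2,3D/2]$ and $Y_\tau=(U+\tau V)_+$ for $\tau\in[0,1]$. The support of $Y_\tau$ changes at finitely many times. The function $\log w_q(Y_\tau)$ is continuous, and is differentiable between those times.

Fix such an intermediate $\tau$. Let $\nu$ be the probability measure proportional to $Y_\tau^{q-1}P$, and put

$$\mu=\mathbb E_\nu Y_\tau\ge\|Y_\tau\|_q\ge t,\qquad y=Y_\tau/\mu.$$

Since $\mathbb E_\nu y=1$,

$$G:=\mathbb E_\nu[1/y-1]=\mathbb E_\nu[(1-y)^2/y]\ge0.$$

The Cauchy–Schwarz inequality gives $\mathbb E_\nu|1/y-1|\le\sqrt{G(1+G)}\le G+\sqrt G$. Differentiating,

$$\begin{aligned}\frac{d}{d\tau}\log w_q(Y_\tau)&=\frac{q-1}\mu\,\mathbb E_\nu[(1/y-1)V]\\&\ge\frac{q-1}\mu\Big(\frac{DG}2-\delta\sqrt G\Big)\\&\ge\frac{(q-1)DG}{4\mu}-\frac{(q-1)\delta^2}{tD}.\end{aligned}$$

The last step uses $\delta\sqrt G\le DG/4+\delta^2/D$. Integrating proves (6).

Now suppose $D\le t/8$, and let $E=\{Y'\le4D\}$. On $E$ we have $y\le1/2$, so $G\ge\frac14\mathbb E_\nu[\mathbf 1_E/y]$. Also $\mathbb EY_\tau^{q-1}\le(2t)^{q-1}$ and $V\le3D/2$. Hence

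$$\frac{(q-1)DG}{4\mu}\ge\frac{(q-1)D\;\mathbb E[Y_\tau^{q-2};E,\,Y_\tau>0]}{16(2t)^{q-1}}\ge\frac1{24(2t)^{q-1}}\,\frac d{d\tau}\mathbb E[Y_\tau^{q-1};E].$$

On $E$ we have $Y\le(Y'-D/2)_+\le\frac78Y'$. Integrating proves (7). ∎

### B.2 Covering by Good Intervals

Let $\alpha\in(0,1/2)$, and let $\mathcal G\subset\mathcal R$ be the product grid of spacing $\alpha$ starting at $(q_0,b_0)$.

**Condition B.3.** *The functions $X_\theta$, $\theta\in\mathcal G$, take values in $[0,1]$ and satisfy $\|X_\theta-X_{\theta'}\|_\infty\le L|\theta-\theta'|$ for some $L\ge1$.*

Below, $\widetilde O$ hides polynomials in $L$ and $\log(S/(\alpha\beta))$. Constants denoted by $C$ do not depend on $L$. Put

$$\delta=\alpha^{p/(p+d)},\qquad h=\frac\delta{4L},\qquad\text{so that}\qquad\delta^{-d}=(\delta/\alpha)^p=\alpha^{-\kappa}.$$

In this subsection assume $\alpha\le h/\Lambda$.

Partition $\mathcal G$ by half-open rectangles of side $h$ in $b$ and $h/\Lambda$ in $q$. The nonempty parts, called *cells*, form a rectangular array with $N_{\rm cell}=\widetilde O(\delta^{-d})$ entries. Parameters at distance at most $4h$ satisfy $\|X_\theta-X_{\theta'}\|_\infty\le\delta$. Choose an anchor in each cell, and write $\bar X$ for its function.

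Write $t_\theta(\eta)=\|(\eta-X_\theta)_+\|_q$ and $F_\theta(\eta)=\eta-c\,t_\theta(\eta)$. Fix a maximizer $\eta_\theta\in[0,B]$, and abbreviate the maximum to $\sigma_\theta$.

A *lattice interval* is an interval $I=[e,e+D]\subset[0,B+1]$ with $e,D\in\alpha\mathbb Z$ and $D>0$. Given a cell, call a state *far* if $e-\delta-\bar X\ge2D$ there, and *near* otherwise. For $\theta$ in the cell and $\eta\in I$, define

$$g_{q,\eta}=(\eta-\delta-\bar X)_+^q\,\mathbf 1_{\rm far},\qquad R_{\theta,\eta}=(\eta-X_\theta)_+^q-g_{q,\eta}.$$

Let $p'=p/(p-1)$, so that $p'\le\min\{2,q/(q-1)\}$. Call $I$ *good* for the cell if

$$\|R_{\theta,\eta}\|_{p'}\le C_*\,\delta\,t_\theta(\eta)^{q-1}\qquad\text{for all $\theta$ in the cell and all }\eta\in I.\tag{8}$$

Here $C_*$ is a sufficiently large constant.

**Lemma B.4.** *Under Condition B.3, each cell $\mathcal C$ has $n_{\mathcal C}$ good intervals such that every $\eta_\theta$, $\theta\in\mathcal C$, is within $\alpha$ of a lattice point of one of them. Moreover, $\sum_{\mathcal C}n_{\mathcal C}=\widetilde O(\alpha^{-\kappa})$.*

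*Proof.* **Step 1: the optimizer cannot rise quickly with the radius.** Number the cells with a given $q$-range in increasing order of $b$. Take $\theta=(q,b)$ in cell $i$ and $\theta'=(q',b')$ in cell $i+3$, so that $2h\le b'-b\le4h$. Put

$$D_1=(2+\sqrt{q_1c_1})\,\delta/\sqrt h\le C\sqrt{L\delta}.$$

We claim that

$$\eta_{\theta'}\le\eta_\theta+2D_1.\tag{9}$$

We may assume that the right side is below $B$. Let $Y=(\eta_\theta+D_1-X_\theta)_+$ and $Y'=(\eta_\theta+2D_1-X_{\theta'})_+\ge Y$.

Optimality of $\eta_\theta$ gives $\|Y\|_q\ge D_1/c_1$. Concavity gives $F_\theta'(\eta_\theta+D_1)\le0$, that is, $\log w_q(Y)\ge-b$. By (6) and Lemma B.1(c),

$$\log w_{q'}(Y')\ge-b-\frac{(q-1)c_1\delta^2}{D_1^2}-h>-b-2h\ge-b'.$$

Thus $F'_{\theta'}(\eta_\theta+2D_1)<0$, which proves (9).

Let $\eta_i^-$ and $\eta_i^+$ be the smallest and largest chosen optimizers in cell $i$. By (9),

$$\eta_{i+3}^+-\eta_{i+3}^-\le2D_1+\eta_i^--\eta_{i+3}^-.$$

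These inequalities telescope. The ranges $\eta_i^+-\eta_i^-$ in a column of $n$ cells therefore sum to at most $2D_1n+6B$. Since $n\ge1/(Ch)$, the sum over all cells is at most $C\sqrt{L\delta}\,N_{\rm cell}$.

**Step 2: choosing the intervals.** Fix a cell, and let $\sigma^+$ be the largest $\sigma_\theta$ in it. By Lemma B.1(b), every optimizer of the cell satisfies $\eta_\theta\ge\sigma_\theta\ge\sigma^+-C\delta$.

Cut the real line at the multiples of $\sqrt\delta$, and at the points

$$\sigma^++\delta\big(1+1/(8c_1)\big)^j,\qquad j\ge0.$$

Keep the pieces that contain an optimizer of the cell. Their number is at most $C\log(4/\delta)$ plus the cell's range divided by $\sqrt\delta$. By Step 1, the total over all cells is $\widetilde O(N_{\rm cell})$.

Shrink each piece to the hull $[\eta_\theta,\eta_{\theta'}]$ of its optimizers, and let $D_0\le\sqrt\delta$ be its length. Call the hull *short* if $D_0<4\delta$ or if it lies below $\sigma^++\delta$, and *long* otherwise.

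Enlarge each short hull to a lattice interval of length at most $C\delta$. Replace each long hull by the largest lattice interval inside it. Every optimizer is then within $\alpha$ of a lattice point of its interval. It remains to check (8).

**Step 3: far states and short intervals.** Take any parameter in the cell and any $\eta\in I$, and let $Y$ be the corresponding positive part $(\eta-X)_+$. On far states,

$$0\le\eta-\delta-\bar X\le Y\le(\eta-\delta-\bar X)+2\delta,$$

so $0\le R\le2q\delta Y^{q-1}$. On near states, $R=Y^q\le(3D+2\delta)Y^{q-1}$.

We have $\|Y^{q-1}\|_{p'}\le\|Y\|_q^{q-1}$. Hence (8) holds for short intervals, and for the far part of every interval.

**Step 4: near states of long intervals.** Let $[\eta_\theta,\eta_{\theta'}]$ be a long hull, with $\theta=(q,b)$ and $\theta'=(q',b')$. For some $x\ge\delta$, it lies in

$$\big[\sigma^++x,\ \sigma^++x+x/(8c_1)\big].$$

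For any $\theta''$ in the cell and any $\eta$ in the hull, $F_{\theta''}(\eta)\le\sigma^+$ implies $t_{\theta''}(\eta)\ge x/c_1$. On the other hand, $t:=t_\theta(\eta_\theta)=(\eta_\theta-\sigma_\theta)/c\le Cx$. Therefore

$$4\delta\le D_0\le t/8,\qquad t\le C\,t_{\theta''}(\eta).\tag{10}$$

Let $Y=(\eta_\theta-X_\theta)_+$ and $Y'=(\eta_{\theta'}-X_{\theta'})_+\ge Y$. Both have positive norm, so optimality gives $\log w_q(Y)=-b$ and $\log w_{q'}(Y')=-b'$. By Lemma B.1(c), $\log w_q(Y')-\log w_q(Y)\le2h$. Now (7) yields

$$\mathbb E[(Y')^{q-1};Y'\le4D_0]\le Ct^{q-1}\Big(h+\frac{\delta^2}{tD_0}\Big).$$

Multiply by $(4D_0)^{q+1}$, and use $D_0\le t$ and $D_0^2h\le\delta^2$. This gives

$$\mathbb E[(Y')^{2q};Y'\le4D_0]\le Ct^{2q-2}(D_0^2h+\delta^2)\le C\delta^2t^{2q-2}.\tag{11}$$

Every near state satisfies $Y'\le3D_0+2\delta\le4D_0$. For $\theta''=(q'',b'')$ in the cell and $\eta\in I$, we have $(\eta-X_{\theta''})_+\le Y'+\delta$.

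Both $Y'+\delta$ and $t$ lie in $[\delta,B+1]$, and $|q''-q|\le1/\Lambda$. Exchanging $q$ and $q''$ in their exponents therefore costs only a constant factor. By (10) and (11),

$$\|R_{\theta'',\eta}\mathbf 1_{\rm near}\|_2\le C(\delta t^{q-1}+\delta^q)\le C\delta\,t_{\theta''}(\eta)^{q''-1}.$$

Since $p'\le2$, this completes (8). ∎

## C. Analysis of the Learning Algorithm

### C.1 One Robust Backup

**Proposition C.1.** *Assume Condition B.3, and suppose the functions $X_\theta$ can be evaluated. An algorithm using $\widetilde O(\alpha^{-\kappa})$ bits can read $\mathrm{poly}(1/\alpha,\log(1/\beta))$ independent samples from $P$ and build a sketch with the following property. With probability at least $1-\beta$, the sketch returns $\sigma_\theta(P,X_\theta)$ to within $C\alpha$ for every $\theta\in\mathcal G$. A query evaluates only $X_\theta$ and the anchor function of its cell.*

*Proof.* **Pilot estimates.** For one $\theta$, scan $\eta\in[0,B]$ with spacing $\alpha/(2c_1)$. At each point, estimate $\mathbb E(\eta-X_\theta)_+^q$ to accuracy $(\alpha/(2c_1))^{q_1}$ by a running mean, and keep the largest resulting dual value. By Hoeffding's inequality, polynomially many samples and $\widetilde O(1)$ bits give an estimate $\tilde\sigma_\theta$ with error at most $\alpha$.

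If $\alpha>h/\Lambda$, then $1/\alpha$ is bounded by a polynomial in $L\Lambda$, and we simply store all pilot estimates. Otherwise Lemma B.4 applies, and we proceed as follows.

**Records.** Fix a cell and a lattice interval $I=[e,e+D]$. On far states, $y=e-\delta-\bar X$ lies in $[2\alpha,B+1]$. With $\ell=\log((B+1)/\alpha)$, the exponential and binomial series give

$$g_{q,\eta}=\sum_{i,j\ge0}\frac{(q\ell)^i}{i!}\binom qj\Big(\frac{\eta-e}{2D}\Big)^j\phi_{ij}.$$

Here $\phi_{ij}=(\log y/\ell)^i(2D/y)^j$ on far states, and $\phi_{ij}=0$ on near states.

The functions $\phi_{ij}$ are bounded by $1$ and do not depend on $q$ or $\eta$. The coefficients are at most $C2^{-j}(q_1\ell)^i/i!$ in absolute value. Their absolute sum is thus polynomial in $1/\alpha$, and truncating at $i,j\le C\ell$ causes error at most $\alpha^{q_1}/2$.

A *record* consists of $I$ and estimates of these $O(\ell^2)$ means, each to accuracy $\alpha^C$. It takes $\widetilde O(1)$ bits and polynomially many fresh samples. It determines numbers $\hat g_{q,\eta}$ with

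$$|\hat g_{q,\eta}-\mathbb Eg_{q,\eta}|\le\alpha^{q_1}\qquad\text{for all }q\in[q_0,q_1],\ \eta\in I.\tag{12}$$

**The buffer.** Store $C\log(1/(\alpha\beta))$ groups of $n=\lceil(\delta/\alpha)^p\rceil$ samples. All records share this buffer. Let $\hat R_{\theta,\eta}$ be the median of the group means of $R_{\theta,\eta}$.

The inequality of von Bahr & Esseen (1965) states that $\mathbb E|\sum_i\xi_i|^s\le2\sum_i\mathbb E|\xi_i|^s$ for independent centered variables and $1\le s\le2$. Apply it with $s=p'$. By Markov's inequality, each group mean has error at most $16n^{-1/p}\|R_{\theta,\eta}\|_{p'}$ with probability at least $3/4$. For good intervals, (8) and Hoeffding's inequality for the median give

$$|\hat R_{\theta,\eta}-\mathbb ER_{\theta,\eta}|\le C\alpha\,t_\theta(\eta)^{q-1}.\tag{13}$$

Goodness does not depend on the samples. There are polynomially many choices of a good interval, a grid parameter and a lattice point $\eta$. So (13) holds for all of them with probability at least $1-\beta/2$.

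**The answer of a record.** Define

$$\hat t_\theta(\eta)=(\hat g_{q,\eta}+\hat R_{\theta,\eta})_+^{1/q},\qquad\hat\sigma_I(\theta)=\max_{\eta\in I\cap\alpha\mathbb Z}\{\eta-c\,\hat t_\theta(\eta)\}.$$

We use the two inequalities

$$|x_+^{1/q}-z_+^{1/q}|\le|x-z|^{1/q},\qquad|z_+^{1/q}-t|\le|z-t^q|/t^{q-1}\quad(t>0).$$

Applying the first to (12) and the second to (13) gives $|\hat t_\theta(\eta)-t_\theta(\eta)|\le C\alpha$ on good intervals. If $t_\theta(\eta)=0$, the error in (13) is zero and the first inequality suffices.

Hence there is a constant $C_1$ with the following property. If $I$ is good, then $\hat\sigma_I(\theta)\le\sigma_\theta+C_1\alpha$ throughout the cell. If in addition $\eta_\theta$ is within $\alpha$ of a lattice point of $I$, then $\hat\sigma_I(\theta)\ge\sigma_\theta-C_1\alpha$.

**Selecting records.** The algorithm does not know which intervals are good, so it tests them. It processes one cell $\mathcal C$ at a time, and first stores the pilot estimates for that cell. This fits the memory bound because $d\le2\le p$, so

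$$|\mathcal C|\le C(\delta/\alpha)^d\le C\alpha^{-\kappa}.$$

Call a record *admissible* if $\hat\sigma_I(\theta)\le\tilde\sigma_\theta+(C_1+1)\alpha$ for all $\theta\in\mathcal C$. Say that it *covers* $\theta$ if $\hat\sigma_I(\theta)\ge\tilde\sigma_\theta-(C_1+1)\alpha$.

In each round, build a record for every lattice interval in turn. Retain only the admissible record that covers the most uncovered points. By Lemma B.4 and the preceding bounds, it covers at least a fraction $1/n_{\mathcal C}$ of them. The cell is therefore covered within $n_{\mathcal C}(1+\log|\mathcal C|)$ rounds, and within $|\mathcal C|$ rounds. Its pilot estimates are then discarded.

In total, $\widetilde O(\alpha^{-\kappa})$ records are retained. A query returns the largest answer among the retained records of its cell. Admissibility and coverage bound its error by $(C_1+2)\alpha$.

The algorithm computes polynomially many running means, so all of them meet their tolerances with probability at least $1-\beta/2$. It aborts if it would exceed its memory or sample budget, which does not happen on the events above. Deterministic arithmetic with $O(\log(1/\alpha))$ digits of precision changes only the constants. ∎

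### C.2 Value Iteration along the Trajectory

*Proof of Theorem 3.3.* Normalize values by $1-\gamma$. The exact iterates are $v_{0,\theta}=0$ and

$$v_{j,\theta}(s)=\max_a\big\{(1-\gamma)r(s,a)+\gamma\,\sigma_\theta(P_{s,a},v_{j-1,\theta})\big\}.$$

They take values in $[0,1]$. By Lemma B.1(b) and induction, they are $CH$-Lipschitz in $\theta$.

Start from $\hat v_{0,\theta}=0$. At stage $j$, run Proposition C.1 at every pair with $X_\theta=\hat v_{j-1,\theta}$. Define $\hat v_{j,\theta}$ by the recursion above, using the answers of the sketches clipped to $[0,1]$ and rewards stored to accuracy $\alpha$.

The successors used by each pair can be regarded as drawn in advance, from an independent sequence for each stage and pair. They are therefore independent samples from $P_{s,a}$, given all earlier stages. Each sweep supplies at least one sample to every pair, which gives the stated number of sweeps. Divide the failure probability equally among the stages and pairs.

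We verify Condition B.3 by induction. If all earlier sketches have error at most $C\alpha$, contraction gives

$$\|\hat v_{j-1,\theta}-v_{j-1,\theta}\|_\infty\le CH\alpha\qquad\text{for all }\theta\in\mathcal G.$$

Distinct grid points are at least $\alpha$ apart, so the condition holds with $L=CH$. The error constant in Proposition C.1 does not depend on $L$, so one choice of $L$ works at every stage.

The tables $\hat v_{j,\theta}$ are never stored for all $\theta$. To evaluate one, recompute the iterates for $\theta$ and for its anchor from the stored sketches. The cells are the same at every stage, and an anchor is its own anchor. This computation therefore needs only $O(1)$ vectors of length $S$. Summing Proposition C.1 over pairs and stages gives the memory bound.

Finally, after $\lceil H\log(1/\alpha)\rceil$ stages, the truncation error of the normalized action values is at most $\alpha$. The sketches and the rounding of the query to $\mathcal G$ each add at most $CH\alpha$. Multiplying by $H$ gives

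$$\|\widehat Q_\theta-Q^\star_\theta\|_\infty\le CH^2\alpha\le\varepsilon\qquad\text{for all }\theta\in\Theta.\qquad∎$$
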